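# Sharp Constants for the Vapnik-Chervonenkis Dimension of Program Segments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Romanik and Vitter measured the testing complexity of a class of programs by its VCP-dimension. For straight line code with $n$ lines they proved an upper bound of $O(n^2\log n)$, and work on neural networks has since shown that the correct order is $n^2$. We study the leading constant. We prove that straight line code with $m$ multiplications has dimension $(1+o(1))m^2$ whenever the number of lines is at least $4m$ and is $o(m^2/\log m)$. When all lines are counted, the dimension lies between $0.1394n^2$ and $0.1911n^2$ for large $n$. With complex constants we determine it asymptotically: it is $(0.3821\ldots+o(1))n^2$. Finally, we show that for loops with $k$ lines and $n$ iterations have dimension $(\frac14+o(1))nk^2$ as $n,k\to\infty$.

## 1 Introduction

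A program that passes enough random tests is likely to be approximately correct. Romanik and Vitter [RV96] made this precise for programs with a given syntactic structure. They bounded the number of test points by a quantity linear in the pseudo dimension of the program class, and they estimated this dimension and the related VCP-dimension for several constructs. For the class $P_n$ of straight line programs with $n$ lines they obtained a linear lower bound and an $O(n^2\log n)$ upper bound. For loops with $k$ lines and $n$ iterations they obtained the upper bound $O(k^2(\log k+n))$.

The order of growth for $P_n$ can now be read from the literature. Koiran and Sontag [KS97] built networks of linear and multiplication gates with quadratic dimension. They also treated recurrent polynomial networks [KS98], and Sakurai [Sak99] treated polynomial networks of given depth. In the other direction, one can apply Warren's theorem [War68], in the manner of Goldberg and Jerrum [GJ95], to each program shape separately. This gives $n^2/4+O(n\log n)$, or $2m^2+O(n\log n)$ if there are only $m$ multiplications. We therefore regard the order $\Theta(n^2)$ as known. To our knowledge, no leading constant has been determined for these classes.

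To state our results, let $\varphi=(1+\sqrt5)/2$, take logarithms to base 2, and put
$$\gamma=\log\varphi,\qquad \lambda=\log 3,\qquad \omega=\frac1{2-\gamma},$$
$$\kappa_0=\Big(\frac{18}{\lambda}-\frac{2}{\lambda-1}-\omega\Big)^{-1}=0.13943\ldots,\qquad \kappa=\frac1{6-\omega}=0.19105\ldots$$
The following statements hold for both VCP-dimension and pseudo dimension.

1. Programs with $n$ lines, at most $m$ of which are multiplications, have dimension at most $m^2+O(n\log n)$. This is asymptotically exact when $4m\le n=o(m^2/\log m)$.
2. The dimension of $P_n$ lies between $(\kappa_0-o(1))n^2$ and $\kappa n^2+O(n\log n)$.
3. If constants may be complex and the real part of the output is observed, the dimension of programs with $n$ lines is $(2\kappa+o(1))n^2$.
4. The dimension of for loops is $(\frac14+o(1))nk^2$ as $n,k\to\infty$.

We do not close the gap in the second statement. We show that lowering $\kappa$ would imply that programs with $\ell$ lines have only $O((2-\epsilon)^\ell)$ simple real roots.

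The usual bit extraction argument [KS97, BMM98] stores labels in one part of a network and decodes them in another. In our construction the same lines do both jobs. Each constant holds labels of its own while helping to decode the labels held by earlier constants. The upper bounds charge each constant only for the growth in degree that occurs after it is used.

Several ingredients have precedents. The count of two constants per multiplication goes back to Motzkin [Mot55], and tripling the number of real roots in three operations is due to Borodin and Cook [BC76]. We prescribe orbits by the idea of the anti-integrable limit [AA90]. Lemma 2.2 is a variant of the multi-degree bounds in [Roj00, BR18]. A recent paper on linear attention [DLA26] uses the inverse function theorem to store values in the biases of a quadratic composition, and it encodes an extra input by a small displacement. We use versions of both devices. The time at which a parameter first enters a computation is tracked, up to constant factors, in [LNN26].

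## 2 Measuring the Dimension of Program Classes

We use the program classes of [RV96].

**Definition.** A program in $P_n$ has an input $x$ and lines $y_j=a_j\circ_j b_j$ for $1\le j\le n$, and it outputs $y_n$. Here $\circ_j\in\{+,-,*\}$, and each operand is $x$, a rational constant, or an earlier variable. The class $P_{n,m}$ consists of the programs in $P_n$ with at most $m$ multiplication lines, including multiplications by constants.

**Definition.** A program in $P^{n,k}_{\rm for}$ has variables $y_1,\dots,y_k$. One is initialized to $x$ or a rational constant, and the others to 0. A body of $k$ lines $y_j=a_j\circ_j b_j$ is executed for $i=l,\dots,u$, where $l,u$ are integer constants with $u-l<n$. Each operand is $x$, $i$, a rational constant, or any of the variables. The output is $y_k$.

**Definition.** A class $P$ *shatters* a finite set $T\subset\mathbb Q$ if every subset of $T$ has the form $\{x\in T\mid p(x)>0\}$ with $p\in P$. The largest size of a shattered set is the *VCP-dimension*, written $\mathrm{VCP}(P)$. The *pseudo dimension* $\dim(P)$ is the largest $N$ for which there are inputs $x_1,\dots,x_N$ and reals $t_1,\dots,t_N$ such that every subset of $\{1,\dots,N\}$ has the form $\{j\mid p(x_j)+t_j>0\}$.

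Clearly $\mathrm{VCP}(P)\le\dim(P)$. We prove lower bounds for the former and upper bounds for the latter. Short programs can always be padded with unused additions.

### 2.1 A Tool for Lower Bounds

It is convenient to construct programs with several inputs and real constants. Such programs *strictly shatter* a set if they realize every assignment of nonzero signs to it.

**Lemma 2.1** *Let $S_1,\dots,S_r\subset\mathbb R$ be finite. Suppose that straight line programs, or for loops, with real constants strictly shatter $N$ points of $S_1\times\dots\times S_r\times\mathbb R$. Then programs of the same kind with one input, rational constants, and at most $\sum_j(4|S_j|+2)$ additional lines shatter $N$ points of $\mathbb Q$.*

**Proof.** Fix one program for each sign assignment. By Hermite interpolation there is a polynomial $f$ of degree less than $2|S_r|$ with $f(s)=s$ and $f'(s)=0$ for all $s\in S_r$. Replace the last two inputs $(s,t)$ by $x=s+\eta t$. As $\eta\to0$,
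$$f(x)\to s,\qquad \eta^{-1}(x-f(x))\to t.$$
These two expressions take at most $4|S_r|+2$ lines, which we place at the top of the program or of the loop body. Only finitely many strict inequalities must be preserved, so a small $\eta$ preserves them all. Repeat until one input remains. By continuity, the points and constants can then be replaced by nearby rationals. □

### 2.2 A Tool for Upper Bounds

We use the multihomogeneous Bézout theorem [MS87] in the following form. Consider $J$ polynomial equations in $J$ unknowns, where equation $a$ has degree at most $e_{ai}$ in unknown $i$. Then the number of isolated complex solutions is at most the permanent of the matrix $(e_{ai})$.

**Lemma 2.2** *Let $\Phi:\mathbb R^c\to\mathbb R^K$ be a polynomial map of degree at most $\Delta$. Let $f_1,\dots,f_N$ be real polynomials in $\sigma_1,\dots,\sigma_K$ of degree at most $d_i$ in $\sigma_i$, where $d_1\ge\dots\ge d_K\ge1$. The number of vectors in $\{+,-\}^N$ that occur as the signs of $(f_j(\Phi(\theta)))_j$ is at most*
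$$\big((c+K)N(\Delta+1)\big)^{c+K}\prod_{i\le\min(c,K)}d_i .$$

**Proof.** We may assume $c\ge1$. Choose a witness $\theta$ for each sign vector, all in a ball $|\theta|<A$, and let
$$F(\theta)=(A^2-|\theta|^2)\prod_jf_j(\Phi(\theta)).$$
The witnesses lie in distinct bounded components of $\{F\neq0\}$. If $v\in\mathbb R^c$ is small enough, then $F(\theta)-v\cdot\theta$ has a local extremum in each of these components. By Sard's theorem we can take $v$ to be a regular value of $\nabla F$. It thus suffices to count the nondegenerate solutions of $\nabla F=v$.

By the chain rule, $\partial F/\partial\theta_a=F_a(\theta,\Phi(\theta))$, where $F_a(\theta,\sigma)$ has degree at most $\Delta+1$ in $\theta$ and at most $Nd_i$ in $\sigma_i$. Each nondegenerate solution gives a nondegenerate, hence isolated, solution of
$$F_a(\theta,\sigma)=v_a\quad(a\le c),\qquad \sigma_i=\Phi_i(\theta)\quad(i\le K).$$
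The permanent for this system has $(c+K)!$ terms. In each term only the first $c$ rows can contribute factors $d_i$, and they use distinct columns. So each term is at most $(N(\Delta+1))^{c+K}\prod_{i\le\min(c,K)}d_i$. □

The *skeleton* of a program is its text with the values of the constants erased. Suppose that a class has at most $\Sigma$ skeletons. Suppose also that for each skeleton the outputs on fixed inputs have the form in Lemma 2.2, with $c+K\le J$ and $\sum_{i\le\min(c,K)}\log d_i\le E$. In the definition of pseudo dimension, we can make the inequalities strict for $2^N$ witnessing programs by slightly decreasing all $t_j$. Hence every positive integer $N\le\dim(P)$ satisfies
$$N\le E+\log\Sigma+J\log\big(JN(\Delta+1)\big).\tag{1}$$

## 3 Storing Labels in Program Constants

Our lower bounds are assembled from short pieces of code that have many adjustable constants and many real roots.

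### 3.1 Blocks

**Definition.** A *block of type* $(\ell,q,h)$ is a straight line program $g(z;\theta)$ with $\ell$ lines and real constants, $q$ of which form an adjustable vector $\theta$. We require a value $\theta^0$ such that $g(\cdot\,;\theta^0)$ has

1. at least $2^h$ simple real roots, and
2. real roots $w_1,\dots,w_q$ for which the matrix $\big(\partial g/\partial\theta_i\,(w_j;\theta^0)\big)$ is invertible.

**Lemma 3.1** *Suppose that $g(z;\theta)$ has $\ell$ lines and is monic of degree $D$ in $z$ for all $\theta\in\mathbb R^q$. Suppose that the map $\theta\mapsto g(\cdot\,;\theta)$ has finite fibers, and that some $g(\cdot\,;\theta)$ has $D$ distinct real roots. Then $g$ is a block of type $(\ell,q,\lfloor\log D\rfloor)$.*

**Proof.** The set of $\theta$ giving $D$ distinct real roots is open and nonempty. Choose $\theta^0$ in this set where the differential of the map has the largest rank. This rank is $q$, since otherwise the constant rank theorem would give an infinite fiber. So the $q$ polynomials $\partial g/\partial\theta_i(\cdot\,;\theta^0)$ are linearly independent. Their degrees are less than $D$, so their values at the $D$ roots form a matrix of rank $q$. □

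For an integer $B\ge1$, each of the following programs performs its step for $t=1,\dots,B$ and outputs $z_B$. The adjustable constants are the $a_t$ and $b_t$.

| Name | Start | Step | $\ell$ | $q$ | Degree $D$ |
|---|---|---|---|---|---|
| $\mathsf S$ | $z_0=z$ | $z_t=z_{t-1}(z_{t-1}+a_t)$ | $2B$ | $B$ | $2^B$ |
| $\mathsf T$ | $z_0=z$ | $z_t=z_{t-1}(z_{t-1}^2-a_t)$ | $3B$ | $B$ | $3^B$ |
| $\mathsf F$ | $z_{-1}=z,\ z_0=z^2-1$ | $z_t=(z_{t-1}+a_t)(z_{t-2}+b_t)$ | $3B+2$ | $2B$ | $\ge\varphi^B$ |
| $\mathsf M$ | $z_0=z^2-1$ | $z_t=(z_{t-1}+a_t)(z_{t-1}+\epsilon z+b_t)$ | $4B+3$ | $2B$ | $2^{B+1}$ |

The degrees in $\mathsf F$ are Fibonacci numbers. In $\mathsf M$ the value $\epsilon z$ is computed once, so there are $B+2$ multiplications.

**Lemma 3.2** *For a suitable $\epsilon\ne0$, all four programs satisfy the hypotheses of Lemma 3.1.*

**Proof.** All $z_t$ are monic. Call a polynomial *split* if its roots are real and distinct. A split polynomial stays split under small changes of its lower coefficients. We can therefore keep every $z_t$ split by the following successive choices.

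- In $\mathsf S$ and $\mathsf T$, take $a_t>0$ small.
- In $\mathsf F$, take $a_t=0$ and $b_t$ small, avoiding the finitely many values for which the two factors have a common root.
- In $\mathsf M$, first take $\epsilon=0$, $a_t=0$ and $b_t\ne0$ small. After the last step, change $\epsilon$ to a sufficiently small nonzero value.

It remains to show that the fibers are finite. In $\mathsf S$ and $\mathsf T$, the polynomial $z_{t-1}$ is one of the finitely many monic divisors of $z_t$, and the two polynomials determine $a_t$.

In $\mathsf F$, put $Z_t=z_t-z_t(0)$, $a_t'=a_t+z_{t-1}(0)$ and $b'_t=b_t+z_{t-2}(0)$. Since $z_{B-1}+a_B$ divides $z_B$, the output leaves finitely many possibilities for $Z_{B-1}$. The identity
$$Z_t=Z_{t-1}(Z_{t-2}+b_t')+a_t'Z_{t-2}$$
is a division with remainder by $Z_{t-1}$. So $Z_t$ and $Z_{t-1}$ determine $Z_{t-2}$, $b_t'$ and $a_t'$. Descending in $t$ recovers all $a_t',b_t'$, and ascending then recovers all $a_t,b_t$.

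In $\mathsf M$, we have $4z_t=U^2-V^2$ with $U=2z_{t-1}+\epsilon z+a_t+b_t$ and $V=\epsilon z+b_t-a_t$. Suppose that a second choice of constants, marked by tildes, makes $z_t-\tilde z_t$ constant. Then $U^2-\tilde U^2$ has degree at most 1, while $U+\tilde U$ has degree at least 2. Hence $U=\tilde U$. Now $V^2-\tilde V^2$ is constant, which forces $V=\tilde V$. So the two choices agree on $z_{t-1}+a_t$ and on $z_{t-1}+b_t$, and $z_{t-1}-\tilde z_{t-1}$ is constant. If the outputs agree, this argument applies for $t=B,\dots,1$. Since $z_0$ is fixed, ascending in $t$ shows that the choices are equal. □

### 3.2 Chaining Blocks Together

The next theorem says that each adjustable constant can hold $h$ labels for every later execution of a block with $2^h$ roots. The overhead per block does not depend on the size of the block.

**Theorem 3.1** *There is an absolute constant $C_0$, and for each finite set $\mathcal B$ of blocks a constant $C(\mathcal B)$, with the following property. Let $g_1,\dots,g_G\in\mathcal B$ have types $(\ell_a,q_a,h_a)$, and extend this sequence with period $G$. If $k\ge\sum_{a=1}^G\ell_a+C_0G+C(\mathcal B)$, then for all $n\ge1$*
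$$\mathrm{VCP}(P^{n,k}_{\rm for})\ge\sum_{a=1}^G q_a\sum_{\tau=a+1}^{nG}h_\tau .$$
*The bound for $n=1$ also holds for $\mathrm{VCP}(P_k)$.*

**Proof.** For each $g\in\mathcal B$, label $2^h$ simple real roots of $g(\cdot\,;\theta^0)$ bijectively by the vectors in $\{1,-1\}^h$. Number the pairs $(g,r)$ with $1\le r\le h$ by integers $\iota$. By interpolation there is a polynomial $H(\iota,z)$ whose value at each labeled root of $g$ is the $r$th entry of its label. Choose $\delta>0$ so that these signs persist within distance $\delta$ of the roots. Both $H$ and $\delta$ depend only on $\mathcal B$.

The points to be shattered are indexed by the tuples
$$(a,j,\tau,r),\qquad 1\le a\le G,\quad 1\le j\le q_a,\quad a<\tau\le nG,\quad 1\le r\le h_\tau .$$
An assignment of signs to these tuples amounts to a choice of a labeled root $\rho(a,j,\tau)$ of $g_\tau$ for each $(a,j,\tau)$. Fix such a choice, and let $w_{a,j}$ be the root $w_j$ belonging to $g_a$.

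**Claim 3.1a.** There are a number $R$ and vectors $\theta_1,\dots,\theta_G$, extended with period $G$, such that for every $(a,j)$ the orbit
$$z_a=w_{a,j},\qquad z_{\tau+1}=R\,g_\tau(z_\tau;\theta_\tau)\tag{2}$$
satisfies $|z_\tau-\rho(a,j,\tau)|\le\delta$ for $a<\tau\le nG$.

**Proof.** By the implicit function theorem there is an $\eta>0$ such that each labeled root $\rho$ of each $g$ has a continuous continuation $\psi_\rho(y,\theta)$, defined for $|y|\le\eta$ and $|\theta-\theta^0|\le\eta$, with
$$g(\psi_\rho(y,\theta);\theta)=y,\qquad|\psi_\rho(y,\theta)-\rho|\le\delta.$$
By the inverse function theorem there are $0<\eta'\le\eta$ and continuous maps $\Theta_g$ from $[-\eta',\eta']^q$ into the ball $|\theta-\theta^0|\le\eta$ with $g(w_j;\Theta_g(y))=y_j$ for all $j$. Take $R>0$ so large that $(|\rho|+\delta)/R\le\eta'$ for every labeled root.

Let $(\theta_1,\dots,\theta_G)$ lie in the product of these closed balls. For each $(a,j)$ with $a<nG$, define a backward orbit by
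$$\zeta_{nG}=\rho(a,j,nG),\qquad \zeta_\tau=\psi_{\rho(a,j,\tau)}(\zeta_{\tau+1}/R,\theta_\tau)\quad(a<\tau<nG).$$
The choice of $R$ makes each step well defined. Put $y_{a,j}=\zeta_{a+1}/R$, and put $y_{a,j}=0$ if $a=nG$.

Replacing every $\theta_a$ by $\Theta_{g_a}(y_{a,1},\dots,y_{a,q_a})$ maps the product of balls continuously into itself. By Brouwer's theorem this map has a fixed point. At the fixed point $R\,g_a(w_{a,j};\theta_a)=\zeta_{a+1}$, so each orbit (2) coincides with its backward orbit. □

We now write a program that follows one orbit and reads one label. Write $\tau=(t-1)G+b$ with $1\le b\le G$. The tuple $(a,j,\tau,r)$ is presented as the input $(a,b,w,\iota,t)$, where $w=w_{a,j}$ and $\iota$ is the number of $(g_\tau,r)$.

Let $\chi_1,\dots,\chi_G$ be the Lagrange basis polynomials on $\{1,\dots,G\}$. Using prefix and suffix products, all of them can be evaluated at one point in $O(G)$ lines. The program is as follows.

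```
W = 1;
for i = 1 to n do
    compute χ_e(a) and χ_e(b) for e = 1,...,G;
    first = 1 − flag;  Z = 0;
    (the next three statements are written out for e = 1,...,G)
        z = z + first * χ_e(a) * (w − z);
        Z = Z + χ_e(b) * z;
        z = R * g_e(z; θ_e);
    V = W * H(ι, Z);
    W = M * (t − i) * W;  flag = 1;
    out = out + V;
output(out)
```

Each operation receives its own variable. A name refers to the variable most recently assigned under that name, possibly in the previous iteration. The variables `z`, `flag` and `out` start at 0.

In the first iteration, $z$ is overwritten by $w$ just before block $a$. From then on it follows (2). In iteration $t$ we get $Z=z_\tau$, so $H(\iota,Z)$ has the required sign.

The weight $W$ used in iteration $i$ is $M^{i-1}\prod_{i'=1}^{i-1}(t-i')$. For $M>0$ it is positive when $i\le t$ and zero when $i>t$. The values of $Z$ do not depend on $M$. So for large $M$, iteration $t$ determines the sign of the output at each of our finitely many inputs. When $n=1$ the program is straight line code.

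Apart from the blocks, the program has $O(G)$ lines, with an absolute constant, together with the lines for $H$. The inputs $a$ and $b$ take at most $G$ values each, while $w$ and $\iota$ range over sets depending only on $\mathcal B$. Lemma 2.1 completes the proof. □

## 4 Testing Straight Line Code

### 4.1 Lower Bounds for Straight Line Code

**Theorem 4.1** *If $n\ge4m$, then $\mathrm{VCP}(P_{n,m})\ge(1-o(1))m^2$ as $m\to\infty$.*

**Proof.** Fix $B$, let $C=C(\{\mathsf M\})$, and chain $G=\lfloor(m-C)/(B+2+C_0)\rfloor$ copies of $\mathsf M$. Even if every overhead line is a multiplication, there are at most $m$ multiplications. The number of lines is at most $G(4B+3+C_0)+C\le4m$. By Theorem 3.1 these programs shatter at least $2B^2\binom G2$ points. This number is asymptotic to $m^2B^2/(B+2+C_0)^2$. Now let $B\to\infty$. □

When all lines are counted, it pays to use blocks rich in constants first and blocks rich in roots last.

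**Theorem 4.2** $\mathrm{VCP}(P_n)\ge(\kappa_0-o(1))n^2$.

**Proof.** Fix $B$ and $u,s,r>0$. For large $\nu$, chain $\lfloor u\nu\rfloor$ copies of $\mathsf F$, then $\lfloor s\nu\rfloor$ copies of $\mathsf S$, and then $\lfloor r\nu\rfloor$ copies of $\mathsf T$. Put
$$L_0=3u+2s+3r,\qquad Q_0=\gamma u^2+2us+\tfrac12s^2+\lambda(2u+s)r+\tfrac12\lambda r^2 .$$
By Theorem 3.1, programs with $\nu(BL_0+O(1))+O_B(1)$ lines shatter at least $\nu^2(B^2Q_0-O(B))-O_B(\nu)$ points. Letting $\nu\to\infty$ and then $B\to\infty$ gives
$$\liminf_{n\to\infty}\mathrm{VCP}(P_n)/n^2\ge Q_0/L_0^2.$$

With $X=2u+s$ and $Y=X+r$, we have
$$L_0=3Y-X-u,\qquad Q_0=\tfrac12\lambda Y^2-\tfrac12(\lambda-1)X^2-u^2/\omega .$$
Take $Y=3/\lambda$, $X=1/(\lambda-1)$ and $u=\omega/2$. Then $u\approx0.383$, $s\approx0.944$ and $r\approx0.183$ are positive. Also $L_0=1/(2\kappa_0)$ and $Q_0=L_0/2$, so $Q_0/L_0^2=\kappa_0$. □

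### 4.2 Upper Bounds for Straight Line Code

Throughout this subsection $n\ge2$. The class $P_n$ has $2^{O(n\log n)}$ skeletons.

**Theorem 4.3** $\dim(P_{n,m})\le m^2+O(n\log n)$.

**Proof.** Fix a skeleton whose multiplications have results $v_1,\dots,v_{m'}$, where $m'\le\min(m,n)$. Collecting the additions gives
$$v_i=(L_i+a_i)(L_i'+b_i).$$
Here $L_i$ and $L_i'$ are integer linear forms in $x,v_1,\dots,v_{i-1}$ determined by the skeleton, and $a_i,b_i$ are constants. The output is a fixed linear form in $x,v_1,\dots,v_{m'}$ plus one more constant. Its degree in $a_i$ and in $b_i$ is at most $2^{m'-i}$.

Apply (1) with $\Phi$ the identity, $J=O(n)$, and $E=2\sum_i(m'-i)\le m^2$. Since $m'\le n$, this first gives $N=O(n^2)$, and then $N\le m^2+O(n\log n)$. □

**Corollary 4.1** *If $4m\le n=o(m^2/\log m)$, then $\mathrm{VCP}(P_{n,m})$ and $\dim(P_{n,m})$ are both $(1+o(1))m^2$.*

The bound in terms of $n$ alone rests on a tradeoff. A product of two affine functions of the same value can double the degree, but it carries only one new constant. Other products carry two, but on their own they increase the degree only at the Fibonacci rate. The resulting optimization involves
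$$L=3u+2s+r,\qquad Q=\gamma u^2+2us+\tfrac12s^2+(2u+s)r .$$
With $X=2u+s$ we have $Q=XL-\frac32X^2+Xu-u^2/\omega$, and therefore
$$Q=\kappa L^2-\frac{(X-2\kappa L)^2}{4\kappa}-\frac{(u-\omega X/2)^2}{\omega}.\tag{3}$$
Thus $Q\le\kappa L^2$, with equality at the positive point $(u,s,r)=(\omega/2,\,1-\omega,\,1)$.

**Theorem 4.4** $\dim(P_n)\le\kappa n^2+O(n\log n)$.

**Proof.** Repeatedly delete any line that has two constant operands or multiplies by the constant 0, and substitute its value. If the output becomes a constant $a$, use the program $(x-x)+a$ instead. Each remaining line is of one of four kinds, where $y,y'$ are variables or $x$:

- a *shift* $\pm y+a$;
- a *scaling* $ay$ with $a\ne0$;
- a *sum* $y\pm y'$;
- a *product* $yy'$.

Let $e$ be the number of sums. Call a scaling *free* if its constant is not $\pm1$. We proceed in four steps.

*Step 1: We may assume that at most $e+1$ scalings are free.* Introduce an unknown $\xi_j$ for each free scaling, and give every value $y$ a linear form $\ell_y(\xi)$ as follows. The input has form 0. The $j$th free scaling adds $\xi_j$ to the form of its operand. Other scalings and shifts keep the form. A product adds the forms of its operands, and a sum takes the form of its first operand.

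Require that the two operands of each sum have equal forms at $\xi$, and that the form of the output vanishes at $\xi$. These are $e+1$ homogeneous linear equations. Given a solution, multiply the $j$th free scaling constant by $\exp\xi_j$, and multiply the constant of each shift of $y$ by $\exp\ell_y(\xi)$. By induction every value $y$ is multiplied by $\exp\ell_y(\xi)$, so the output is unchanged.

If more than $e+1$ scalings are free, there is a nonzero solution, and a suitable multiple of it turns one free constant into $\pm1$. Repeating this proves the assertion. We record the constants $\pm1$ in the skeleton. There are still $2^{O(n\log n)}$ skeletons, and we fix one.

*Step 2: A normal form.* Call the input, the sums and the products *nodes*. Tracing a value back through shifts and scalings leads to a unique node, its *base*. A product is a *square* if its operands have the same base, and a *cross* otherwise.

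We attach a quantity $v$ to each node and write every value as $\mu(v+\beta)$, where $v$ belongs to its base. The input has $v=x$, $\mu=1$ and $\beta=0$. A scaling multiplies $\mu$ by its constant. A shift may change the sign of $\mu$, and it then adds $a/\mu$ to $\beta$. We use $a/\mu$ as a parameter in place of $a$. For a node with operands $\mu(v+\beta)$ and $\mu'(v'+\beta')$, the new multiplier is 1 and the other quantities are as follows.

| Node | New $v$ | New $\beta$ |
|---|---|---|
| sum | $\mu v\pm\mu'v'$ | $\mu\beta\pm\mu'\beta'$ |
| cross | $\mu\mu'(v+\beta)(v'+\beta')$ | $0$ |
| square | $\mu\mu'\big(v+\frac{\beta+\beta'}2\big)^2$ | $-\frac14\mu\mu'(\beta-\beta')^2$ |

Let $\theta\in\mathbb R^c$ list the shift parameters and the free scaling constants. Then $c$ plus the number of sums and products is at most $n$.

Each $\mu$ is, up to sign, a product of distinct free scaling constants. In a square the offset of the common base cancels from $\beta-\beta'$, so this difference is linear in $\theta$. Thus a square creates an offset of degree at most $2n+2$, and a sum raises the degree of an offset by at most $n$. Every $\beta$ is therefore a polynomial in $\theta$ of degree $O(n^2)$.

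Define an ordered list of *slots*. The free scaling constants come first. Then, in program order, each cross contributes $\beta$ and $\beta'$, and each square contributes $(\beta+\beta')/2$. The offset of the output comes last. The slots are the coordinates of a polynomial map $\Phi(\theta)$ of degree $O(n^2)$, and there are $O(n)$ of them. For fixed $x$, the middle column of the table expresses the output as a polynomial in the slots, regarded as independent variables.

*Step 3: The degree in each slot.* Give weight 1 to a square, $\gamma$ to a cross, and $\frac12$ to a sum. Consider a variable that appears explicitly in the formula for just one node, with degree at most 2. We maintain upper bounds $A$ and $A'$ on the largest and second largest degree, in this variable, among the quantities $v$ computed so far. They satisfy $A/2\le A'\le A$, and just after that node we can take $(A,A')=(2,1)$. The updates are
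$$\text{square: }(2A,A),\qquad\text{cross: }(A+A',A),\qquad\text{sum: }(A,A).$$
These multiply $A+A'/\varphi$ by at most $2$, $\varphi$, and $\varphi/(1+\frac1{2\varphi})<\sqrt2$, respectively. So the output has degree at most $3\cdot2^W$ in the variable, where $W$ is the total weight of the later nodes.

For a free scaling constant, temporarily regard the at most $2n+1$ occurrences of multipliers in the nodes and the output as separate variables. The preceding bound applies to each of them, and each has degree at most 1 in the scaling constant. Consequently we may take $d_i=9n\,2^{W_i}$ for every slot $i$, where $W_i$ is the total weight of the nodes that follow it.

These numbers are nonincreasing. By (1), it remains to prove that
$$E_0:=\sum_{\text{first }c\text{ slots}}W_i=\sum_{\text{sums and products}}\text{weight}\cdot\min(c,\text{ number of earlier slots})$$
is at most $\kappa n^2+O(n)$.

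*Step 4: Optimization.* The last expression depends only on $c$, the number of scaling slots, and the sequence of node types. Delete the scaling slots and the $e$ sums. Insert $\lceil(e+1)/2\rceil$ crosses at the beginning and $\lceil e/2\rceil$ squares at the end, keeping $c$ fixed. The new crosses supply at least as many slots as were deleted, and the new squares contribute at least as much as the sums did. So $E_0$ does not decrease. The sequence now consists of crosses and squares, and its length is at most $n+1-c$.

Take its longest initial segment with at most $c$ slots. Suppose that this segment has $u$ crosses and $s$ squares, and that $r$ nodes follow it. Since $2u+s\le c$, we have $L=3u+2s+r\le n+1$.

Inside the segment, a pair of crosses contributes $2\gamma$ to $E_0$, a pair of squares contributes 1, and a mixed pair contributes at most 2. Each later node contributes at most $c$, and if $r>0$ then $c\le2u+s+1$. By (3),
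$$E_0\le Q+r\le\kappa(n+1)^2+n+1.\qquad\square$$

These upper bounds apply directly to testing. Let $d$ be the pseudo dimension of a class containing both a program and its specification, and let the loss on one input be their absolute difference, truncated at $K$. By [RV96, Corollary 3.1], with probability at least $1-\delta$ every program in the class that passes
$$\frac{64K}{\epsilon}\Big(4d\ln\frac{64eK}{\epsilon}+\ln\frac{16}{\delta}\Big)$$
random tests has expected loss at most $\epsilon$. For $P_{n,m}$ we may now take $d=\min(m^2,\kappa n^2)+O(n\log n)$.

### 4.3 Attaining the Upper Bound

The optimum in (3) calls for a final stretch of code that doubles the degree in almost every line. Over the reals we do not know how to turn all of that degree into sign changes. This is the only source of the gap between $\kappa_0$ and $\kappa$.

**Proposition 4.1** *Let $Z(\ell)$ be the largest number of simple real roots of a program in $P_\ell$. Either $Z(\ell)=O((2-\epsilon)^\ell)$ for some $\epsilon>0$, or $\mathrm{VCP}(P_n)=(\kappa+o(1))n^2$.*

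**Proof.** If the first alternative fails, there are blocks of type $(B,0,(1-o(1))B)$ for an unbounded sequence of values $B$. Use them in place of $\mathsf T$ in the proof of Theorem 4.2. This replaces $L_0,Q_0$ by $L,Q$, and the equality case of (3) gives the lower bound $(\kappa-o(1))n^2$. Theorem 4.4 gives the upper bound. □

With complex constants the difficulty disappears, because squaring doubles the argument of a number.

**Definition.** The class $P_n^{\mathbb C}$ is defined like $P_n$, except that constants lie in $\mathbb Q(\sqrt{-1})$ and the output is the real part of $y_n$. The input is still rational.

**Theorem 4.5** *$\mathrm{VCP}(P_n^{\mathbb C})$ and $\dim(P_n^{\mathbb C})$ are both $(2\kappa+o(1))n^2$.*

**Proof.** For the upper bound, repeat the proof of Theorem 4.4, allowing a complex multiple of the solution in Step 1. Split each parameter and each slot into real and imaginary parts. There are now $2c$ parameters, and each degree bound $d_i$ occurs twice. So (1) gives $2\kappa n^2+O(n\log n)$.

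For the lower bound, fix a large $B$. Chain copies of $\mathsf F$, of $\mathsf S$, and of the $B$-line program $z^{2^B}$, in this order and in the proportions $u:s:r$ that give equality in (3). Call them $g_1,\dots,g_G$. Each $g_\tau$ is monic of some degree $D_\tau$, and we now put $h_\tau=\lfloor\log D_\tau\rfloor-1$. For $z\ne0$, let $\angle z\in\mathbb R/\mathbb Z$ be its argument divided by $2\pi$.

Let $g$ be $\mathsf F$ or $\mathsf S$. The real polynomials $\partial g/\partial\theta_i(\cdot\,;\theta^0)$ are linearly independent over $\mathbb R$, hence over $\mathbb C$. The derivative of $\angle g(w;\theta)$ at $\theta^0$ in a direction $0\ne v\in\mathbb C^q$ is
$$\frac1{2\pi}\,\mathrm{Im}\,\frac{\sum_iv_i\,\partial g/\partial\theta_i(w;\theta^0)}{g(w;\theta^0)} .$$
The quotient is a nonzero rational function of $w$ that vanishes at infinity. It is therefore nonconstant, and its imaginary part is not identically zero. Hence these real linear functionals of $v$ span the dual of $\mathbb C^q=\mathbb R^{2q}$.

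It follows that there are $2q$ points $w_j\in\mathbb C$, none of them a root, for which $\theta\mapsto(\angle g(w_j;\theta))_j$ is a local diffeomorphism at $\theta^0$. Its image contains a product of arcs, each longer than $2^{-J}$, for an integer $J$ depending only on $B$.

We shatter the tuples $(a,j,\tau,b)$ with $1\le j\le2q_a$, $a+J<\tau\le G$ and $1\le b\le h_\tau$. Fix signs for them. For each $(a,j,\tau)$ there is an open arc of length $2^{-h_\tau}$ on which the numbers $\sin(2^b\pi\vartheta)$, for $1\le b\le h_\tau$, have the prescribed signs. Multiplication by $D_\tau$ maps this arc onto the whole circle. Working backward from $\tau=G$, we can thus choose, for each $(a,j)$, angles $\vartheta_\tau$ in these arcs with $\vartheta_{\tau+1}=D_\tau\vartheta_\tau$.

Since $D_{a+1}\cdots D_{a+J}\ge2^J$, for each $a<G-J$ we can choose $\theta_a$ so that, simultaneously for all $j$,
$$D_{a+1}\cdots D_{a+J}\cdot\angle g_a(w_{a,j};\theta_a)=\vartheta_{a+J+1}.$$
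Choose the remaining $\theta_a$ arbitrarily. Keep all these constants fixed and let $R\to+\infty$ in (2). For $\tau>a$ we have $|z_\tau|\to\infty$, and so $\angle z_{\tau+1}-D_\tau\angle z_\tau\to0$. Therefore $\angle z_\tau\to\vartheta_\tau$ for $\tau>a+J$.

Now use the program of Theorem 3.1 with one iteration. Compute $w$ by interpolation from an integer input, and choose $H$ by interpolation so that the index for $(g_\tau,b)$ selects $-\sqrt{-1}\,Z^{2^{b-1}}$. Both changes cost $O_B(1)$ lines. For large $R$ the real part of the output has the prescribed sign, and the proof of Lemma 2.1 applies unchanged.

The number of shattered points is $2\sum_{a<\tau\le G}q_ah_\tau-O_B(G)$. Taking limits as in Theorem 4.2 gives the constant $2Q/L^2=2\kappa$. □

## 5 Testing Programs with For Loops

### 5.1 The Dimension of a Single Loop

In a long loop, every constant is followed by almost the entire computation. The best division of the body is then half constants and half doublings, and the block $\mathsf S$ achieves this over the reals.

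**Theorem 5.1** *As $k\to\infty$, uniformly in $n\ge1$,*
$$(1-o(1))\Big(n-\frac12\Big)\frac{k^2}4\le\mathrm{VCP}(P^{n,k}_{\rm for})\le\dim(P^{n,k}_{\rm for})\le\frac{n(k+2)^2}4+O(k\log(2nk)).$$
*In particular, both dimensions are $(\frac14+o(1))nk^2$ when $n$ and $k$ tend to infinity at any relative rate.*

**Proof.** Fix $B$ and chain $G=\lfloor(k-C(\{\mathsf S\}))/(2B+C_0)\rfloor$ copies of $\mathsf S$. Theorem 3.1 gives the lower bound
$$B^2\sum_{a=1}^G(nG-a)=B^2G^2\Big(n-\frac12-\frac1{2G}\Big).$$
The ratio $BG/k$ tends to $\frac12$ when $k\to\infty$ and then $B\to\infty$. This proves the first inequality.

For the upper bound, fix a skeleton and the number of iterations. There are $(n+1)2^{O(k\log 2k)}$ choices. Suppose that $p$ lines of the body have a constant operand. Each of them needs one parameter, since two constant operands can be combined. The initial value and the lower loop bound give at most two more.

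Executing one of these $p$ lines raises the largest degree in the parameters by at most 1. Executing any other line at most doubles it. So the output has degree at most $(1+np)2^{n(k-p)}$. Now apply (1) with $\Phi$ the identity and $J=O(k)$, using $(p+2)(k-p)\le(k+2)^2/4$. □

### 5.2 Loops with an Embedded If-Then-Else Statement

The class $P_{{\rm for}(n,k),{\rm if}(m)}$ of [RV96] allows the loop body to contain, besides $k$ ordinary lines, one if-then-else statement with $m$ lines in each branch. The condition compares an operand with a constant. The upper bound in [RV96] is $O(n(k+m)^2\log(k+m))$. Theorem 5.1 and the argument of [GJ95] together give the exact order.

**Corollary 5.1** *For all $n\ge1$ and all sufficiently large $k+m$, both dimensions of $P_{{\rm for}(n,k),{\rm if}(m)}$ are $\Theta(n(k+m)^2)$.*

**Proof.** A condition that is always true lets the class simulate $P^{n,k+m}_{\rm for}$. This gives the lower bound.

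For the upper bound, fix a skeleton and the number of iterations. There are $O(k+m)$ parameters. Each input has at most $2^n$ branch histories. Each history involves at most $n$ tested differences and one translated output, all of degree $2^{O(n(k+m))}$ in the parameters. The signs of these polynomials determine the classification of the input.

Replace each such polynomial $f$ by the pair $f+\eta$, $f-\eta$. For small $\eta>0$, both are nonzero at each of the finitely many witnessing programs, and their signs determine the sign of $f$. For $N$ inputs, apply Lemma 2.2 to the resulting list of at most $2(n+1)2^nN$ polynomials and sum over the skeletons. This gives $N=O((k+m)(n(k+m)+\log N))$, and hence $N=O(n(k+m)^2)$. □

## 6 Conclusion

We have found the leading constant in the dimension of three program classes: straight line code measured by its multiplications, straight line code with complex constants measured by its lines, and for loops. In each case every independent constant can hold as many labels as the growth in degree after it permits.

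Two questions remain open. The first is to locate the constant for $P_n$, if it exists, within $[\kappa_0,\kappa]$. Proposition 4.1 ties this to the number of real roots of short programs. The second concerns the number of test points itself. Our lower bounds limit what can be obtained from pseudo dimension, but they do not exclude a better analysis of tests that require exact equality on rational inputs.

## References

[AA90] S. Aubry and G. Abramovici. Chaotic Trajectories in the Standard Map: The Concept of Anti-Integrability. *Physica D*, 43:199–219, 1990.

[BC76] A. Borodin and S. Cook. On the Number of Additions to Compute Specific Polynomials. *SIAM Journal on Computing*, 5(1):146–157, 1976.

[BMM98] P. L. Bartlett, V. Maiorov, and R. Meir. Almost Linear VC-Dimension Bounds for Piecewise Polynomial Networks. *Neural Computation*, 10(8):2159–2173, 1998.

[BR18] S. Basu and A. Rizzie. Multi-Degree Bounds on the Betti Numbers of Real Varieties and Semi-Algebraic Sets and Applications. *Discrete & Computational Geometry*, 59, 2018. arXiv:1507.03958.

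[DLA26] Tight VC-Dimension Bounds for Delta Linear Attention. arXiv:2612.22274, 2026.

[GJ95] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers. *Machine Learning*, 18:131–148, 1995.

[KS97] P. Koiran and E. D. Sontag. Neural Networks with Quadratic VC Dimension. *Journal of Computer and System Sciences*, 54(1):190–198, 1997.

[KS98] P. Koiran and E. D. Sontag. Vapnik-Chervonenkis Dimension of Recurrent Neural Networks. *Discrete Applied Mathematics*, 86(1):63–79, 1998.

[LNN26] How Much Can Loops Replace Parameters? Sharp Parameter-Computation Frontiers for Looped Neural Networks. arXiv:2612.29078, 2026.

[Mot55] T. S. Motzkin. Evaluation of Polynomials and Evaluation of Rational Functions. *Bulletin of the American Mathematical Society*, 61:163, 1955.

[MS87] A. Morgan and A. Sommese. A Homotopy for Solving General Polynomial Systems That Respects m-Homogeneous Structures. *Applied Mathematics and Computation*, 24:101–113, 1987.

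[Roj00] J. M. Rojas. Some Speed-Ups and Speed Limits for Real Algebraic Geometry. *Journal of Complexity*, 16, 2000. arXiv:math/9905004.

[RV96] K. Romanik and J. S. Vitter. Using Vapnik-Chervonenkis Dimension to Analyze the Testing Complexity of Program Segments. *Information and Computation*, 128(2):87–108, 1996.

[Sak99] A. Sakurai. Tight Bounds for the VC-Dimension of Piecewise Polynomial Networks. In *Advances in Neural Information Processing Systems 11*, 1999.

[War68] H. E. Warren. Lower Bounds for Approximation by Nonlinear Manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.
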